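# A Threshold Argument for the Convergence of Multiplicative Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mislabeled examples harm the training of neural networks. Multiplicative reweighting (MR), due to Bar, Koren and Giryes, limits their effect by alternating gradient steps with capped multiplicative updates of the example weights. Its convergence theorem was proved by representing the weights as solutions of entropy-regularized optimization problems. We give a simpler proof that needs no such representation. Each update moves probability from examples whose loss is above a threshold to examples whose loss is below it, so it cannot raise the weighted loss. This yields the theorem with its original constant, for every cap and every reweighting step size. The argument also covers the stochastic variant, lower bounds on the weights, and non-exponential updates.

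## 1 Introduction

Large training sets often contain wrong labels, and a network that treats all examples alike will eventually fit them. One remedy is to learn a distribution over the examples together with the network. Bar, Koren and Giryes [1] do so with multiplicative weights (MW), capping each probability so that a few examples cannot take all the mass.

We revisit their main guarantee, the convergence theorem [1, Theorem 4.2]. It states that for smooth, possibly non-convex losses, the average squared norm of the weighted gradient over $T$ steps of MR with gradient descent (GD) is $O(1/T)$. For a fixed distribution this is the textbook analysis of GD. The difficulty is to show that changing the distribution does not undo the progress of the gradient step.

The proof in [1] handles this in three stages. The capping procedure is identified with a Kullback–Leibler (KL) projection. The projected weights are identified with the iterates of Follow the Regularized Leader (FTRL) with an entropy regularizer. Finally, the optimality inequalities of two consecutive FTRL problems are compared. The last stage is short, but it depends on the first two, which are taken from the literature [2, 3, 4].

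We replace all three stages by a comparison of signs. The capping procedure only rescales and truncates, and truncation preserves order. Hence an example can gain probability only if its loss is below a certain level $\lambda$, and can lose probability only if its loss is above $\lambda$. With old probabilities $p_i$, new probabilities $q_i$ and losses $a_i$,

$$
\sum_i (q_i-p_i)\,a_i=\sum_i (q_i-p_i)(a_i-\lambda)\le 0,
$$

because no term of the second sum is positive.

Overall, we obtain the full theorem directly from the definition of the algorithm. The proof uses no entropy, divergence or auxiliary optimization problem, and it relies on no external result.

## 2 Related Work

**Multiplicative weights.** The MW rule comes from prediction with expert advice [5, 6]. It was applied to training examples in [1] and by Majidi et al. [7], who derive the update from a KL-regularized objective. The argument in [1] is the only proof of the MR convergence theorem that we know of.

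**Capped weights.** The capping procedure used by MR comes from [2, 3]. The description of its output as a rescaled and truncated vector is well known. See, for example, [8, Section 3.2] for the procedure and [9, Lemma B.1] for the KL projection. We use this description and verify it in Appendix A. We do not need the further fact that the output minimizes a divergence.

**Threshold arguments.** Subtracting a constant so that all terms of a sum have one sign is a classical device. It underlies the Neyman–Pearson lemma and the comparison of expectations under a monotone likelihood ratio [10, Chapter 3]. It also appears in [1], in the proof of a separate lemma on 1d Lipschitzness that compares uncapped, history-free weights with uniform ones. In reinforcement learning, uncapped reweighting by a positive increasing function of the reward is known to improve the expected reward [11, Proposition 9]. A term-by-term argument of this kind appears in [12, Lemma 5].

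**Non-convex optimization.** The smoothness inequality and the telescoping sum that we use are standard for GD [13] and SGD [14]. We use them in the same way as [1].

Our contribution is the observation that the classical threshold device applies to two consecutive *capped* distributions, which makes the variational part of the proof in [1] unnecessary.

## 3 Training with Multiplicative Reweighting

Let $\ell_1,\dots,\ell_N:\mathbb R^m\to\mathbb R$ be the losses of the training examples, as functions of the parameters $\theta$. Let $\Delta_N$ be the probability simplex. Fix $\mu\ge1$ and denote the cap by $\kappa=\mu/N$. The weighted loss and its optimal value are

$$
F(\theta,p)=\sum_{i=1}^N p_i\ell_i(\theta),\qquad
F^\star=\inf\{F(\theta,p):\ \theta\in\mathbb R^m,\ p\in\Delta_N,\ p_i\le\kappa\text{ for all }i\}.
$$

MR updates $\theta$ and $p$ in turn, as follows.

> **Algorithm 3.1** MR with gradient descent [1]
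>
> **Input:** initial parameters $\theta_0$, step sizes $\alpha,\eta>0$, cap parameter $\mu$.
>
> **Initialize:** $w_{0,i}=1$ for all $i$.
>
> **For** $t=0,1,2,\dots$
>
> 1. **Project:** $p_t=\operatorname{Project}(w_t,\mu)$, by Algorithm A.1.
> 2. **GD:** $\theta_{t+1}=\theta_t-\alpha g_t$, where $g_t=\sum_{i=1}^N p_{t,i}\nabla\ell_i(\theta_t)$.
> 3. **MW:** $w_{t+1,i}=w_{t,i}\exp(-\eta\,\ell_i(\theta_{t+1}))$.

Thus $w_{t,i}=\exp(-\eta\sum_{s=1}^t\ell_i(\theta_s))$, and $p_0$ is uniform. The projection normalizes the weights and then repeatedly shares the mass above the cap among the entries below it, in proportion to their size. As shown in Appendix A, it returns a probability vector of the form

$$
\operatorname{Project}(w,\mu)_i=\min\{\kappa,\ c\,w_i\},\qquad\text{with } c>0\text{ independent of } i. \tag{3.1}
$$

This is the only property of the projection that we use.

We fix two conventions. First, the loop starts at $t=0$, in agreement with the initialization and the proof in [1]. Second, we write $p_i\le\kappa$ where [1] writes $p_i<\kappa$, since the projection can attain the cap. The strict constraint is feasible only for $\mu>1$. In that case it gives the same $F^\star$, because mixing a feasible $p$ with an arbitrarily small amount of the uniform distribution makes it strictly feasible.

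## 4 Theoretical Analysis

We first analyze Algorithm 3.1 and its stochastic variant, and then consider other reweighting rules. Definitions and complete proofs are in Appendix B.

### 4.1 Convergence

We begin with a single reweighting step, for an arbitrary vector of losses.

**Lemma 4.1 (reweighting).** *Let $w\in(0,\infty)^N$, $a\in\mathbb R^N$ and $\eta>0$, and put $w_i'=w_ie^{-\eta a_i}$. Then $p=\operatorname{Project}(w,\mu)$ and $q=\operatorname{Project}(w',\mu)$ satisfy*

$$
\sum_{i=1}^N q_ia_i\le\sum_{i=1}^N p_ia_i .
$$

The threshold in the proof is $\lambda=\eta^{-1}\ln(c'/c)$, where $c$ and $c'$ are the constants in (3.1) for $w$ and $w'$.

For example, take $\kappa=\frac12$, $w=(2,1,1)$, $a=(0,1,2)$ and $\eta=\ln2$. Then $p=(\frac12,\frac14,\frac14)$ and $q=(\frac12,\frac13,\frac16)$. The ratios $q_i/p_i$ are $1,\frac43,\frac23$, so the cap destroys the monotone likelihood ratio of the uncapped update. Nevertheless, the threshold $\lambda=\log_2\frac83\approx1.42$ separates the example that gains from the one that loses.

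Combining the lemma with smoothness shows that a full iteration makes progress.

**Lemma 4.2 (descent).** *If each $\ell_i$ is $\beta$-smooth, then Algorithm 3.1 with $\alpha=1/\beta$ and any $\eta>0$ satisfies, for all $t\ge0$,*

$$
F(\theta_{t+1},p_{t+1})\le F(\theta_t,p_t)-\frac1{2\beta}\|g_t\|^2 .
$$

Summing over the iterations gives the main theorem of [1].

**Theorem 4.3 (convergence).** *If each $\ell_i$ is $\beta$-smooth, then Algorithm 3.1 with $\alpha=1/\beta$, any $\eta>0$ and any $\mu\ge1$ satisfies, for all $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\Big\|\sum_{i=1}^Np_{t,i}\nabla\ell_i(\theta_t)\Big\|^2
\le\frac{2\beta}{T}\Big(\frac1N\sum_{i=1}^N\ell_i(\theta_0)-F^\star\Big).
$$

When a minimizer $(\theta^\star,p^\star)$ exists, $F^\star=\sum_ip_i^\star\ell_i(\theta^\star)$, and this is exactly the bound stated in [1].

**Corollary 4.4 (convergence rate).** *In the setting of Theorem 4.3, suppose that $D=F(\theta_0,p_0)-F^\star$ is finite. Then $g_t\to0$. Moreover, for $\epsilon>0$ and $T\ge\max\{1,2\beta D/\epsilon\}$, some $t\in\{1,\dots,T\}$ has $\|g_t\|^2\le\epsilon$.*

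The rate concerns the best iterate, and the corresponding corollary in [1] should be read in this way. Such a rate does not hold for every later iterate, even for plain GD (see Appendix B.5).

Lemma 4.1 does not depend on how the new parameters were produced. It therefore also applies to MR with SGD, in which step 2 draws $i_t\sim p_t$ and sets $\theta_{t+1}=\theta_t-\alpha\nabla\ell_{i_t}(\theta_t)$. This recovers the stochastic guarantee of [1], with $g_t$ still denoting the full weighted gradient.

**Theorem 4.5 (SGD convergence).** *Let each $\ell_i$ be $\beta$-smooth and $G$-Lipschitz, with values in $[0,B]$. Then MR with SGD and $\alpha=\sqrt{2B/(G^2\beta T)}$ satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le G\sqrt{\frac{2\beta B}{T}} .
$$

Here we have made explicit the non-negativity of the losses, which is tacit in [1].

### 4.2 Guarantees for Other Reweighting Rules

The threshold argument uses only the monotonicity of the exponential and of the truncation. Both can be replaced by other monotone maps.

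**Theorem 4.6 (monotone reweighting).** *Let each $\ell_i$ be $\beta$-smooth. Let $f_i:(0,\infty)\to[0,\infty)$ be non-decreasing and $h_t:\mathbb R\to(0,\infty)$ be non-increasing. In Algorithm 3.1 with $\alpha=1/\beta$, replace steps 1 and 3 by*

$$
p_{t,i}=f_i(c_tw_{t,i}),\qquad w_{t+1,i}=w_{t,i}\,h_t(\ell_i(\theta_{t+1})),
$$

*and suppose that each $c_t>0$ is such that $p_t\in\Delta_N$. Then for all $T\ge0$,*

$$
\sum_{t=0}^T\|g_t\|^2\le2\beta\big(F(\theta_0,p_0)-F(\theta_{T+1},p_{T+1})\big).
$$

Taking $h_t(a)=e^{-\eta_ta}$ allows any schedule of step sizes $\eta_t\ge0$ in the incremental update. Taking $f_i(u)=\min\{\kappa,\max\{\nu,u\}\}$ with $0\le\nu\le1/N$ guarantees every example a probability of at least $\nu$. In that case a suitable $c_t$ exists by the intermediate value theorem.

## 5 Conclusion

This work gave a direct proof of the convergence of MR. The gradient step lowers the weighted loss by the usual amount. The reweighting step moves probability only from higher losses to lower ones, whether or not the cap is active.

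The two proofs extend in different directions. The variational argument of [1] adapts to KL projections onto general convex sets, which our argument does not address. The threshold argument adapts to monotone coordinate-wise rules, without requiring an objective that the rule minimizes.

## Appendix A. Projection Algorithm

Algorithm A.1 is the procedure used in [1]. We write out the lowering of the large entries, which the pseudocode there leaves implicit in the redistribution of their excess mass.

> **Algorithm A.1** $\operatorname{Project}(w,\mu)$ [1, 2, 3]
>
> **Input:** $w\in(0,\infty)^N$ and $\kappa=\mu/N\ge1/N$.
>
> **Normalize:** $p_i=w_i/\sum_jw_j$.
>
> **While** some $p_i>\kappa$:
>
> 1. **Excess mass:** $r=\sum_i\max\{0,p_i-\kappa\}$ and $\rho=1+r\big/\sum_{j:\,p_j<\kappa}p_j$.
> 2. **Redistribute:** lower the entries above $\kappa$ to $\kappa$, and multiply the entries below $\kappa$ by $\rho$.

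The entries stay positive and sum to one. Since $N\kappa\ge1$, an entry above $\kappa$ forces another below it, so $\rho$ is well defined. Each pass fixes a new entry at $\kappa$ permanently, so the loop terminates.

*Proof of (3.1).* The loop maintains the following invariant: for some $c>0$,

$$
\min\{\kappa,p_i\}=\min\{\kappa,cw_i\}\quad\text{for all }i.
$$

Initially it holds with $c=1/\sum_jw_j$. A pass preserves it with $\rho c$ in place of $c$. Indeed, an entry below $\kappa$ equals $cw_i$ and becomes $\rho cw_i$. Any other entry ends the pass at $\kappa$ and has $\rho cw_i\ge cw_i\ge\kappa$. At termination the left side equals $p_i$. ∎

## Appendix B. Proofs

The proof of the main theorem consists of (3.1) and Sections B.2–B.4. The remaining sections prove the additional statements.

### B.1 Relevant Definitions

Norms are Euclidean. A differentiable function $\varphi:\mathbb R^m\to\mathbb R$ is *$\beta$-smooth* if $\|\nabla\varphi(u)-\nabla\varphi(v)\|\le\beta\|u-v\|$ for all $u,v$. It is *$G$-Lipschitz* if $|\varphi(u)-\varphi(v)|\le G\|u-v\|$ for all $u,v$, in which case $\|\nabla\varphi\|\le G$.

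### B.2 Proof of Lemma 4.1

Let $c$ and $c'$ be the constants in (3.1) for $w$ and $w'$, and define $\lambda$ by $c'=ce^{\eta\lambda}$. Then

$$
p_i=\min\{\kappa,\ cw_i\},\qquad q_i=\min\{\kappa,\ cw_i\,e^{\eta(\lambda-a_i)}\}.
$$

Hence $q_i\ge p_i$ when $a_i\le\lambda$, and $q_i\le p_i$ when $a_i\ge\lambda$. Since $p$ and $q$ both sum to one,

$$
\sum_{i=1}^N(q_i-p_i)\,a_i=\sum_{i=1}^N(q_i-p_i)(a_i-\lambda)\le0. \tag{B.1}
$$

∎

### B.3 Proof of Lemma 4.2

Put $v=\theta_{t+1}-\theta_t$ and $\varphi=F(\cdot,p_t)$. As a convex combination of $\beta$-smooth functions, $\varphi$ is $\beta$-smooth, and $\nabla\varphi(\theta_t)=g_t$. Applying Lemma 4.1 with $w=w_t$ and $a_i=\ell_i(\theta_{t+1})$, and then smoothness, gives

$$
\begin{aligned}
F(\theta_{t+1},p_{t+1})&\le\varphi(\theta_t+v)\\
&=\varphi(\theta_t)+\langle g_t,v\rangle+\int_0^1\langle\nabla\varphi(\theta_t+sv)-g_t,\ v\rangle\,ds\\
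&\le F(\theta_t,p_t)+\langle g_t,v\rangle+\frac\beta2\|v\|^2 .
\end{aligned}
\tag{B.2}
$$

For $v=-g_t/\beta$, the last two terms add up to $-\|g_t\|^2/(2\beta)$. ∎

### B.4 Proof of Theorem 4.3

Sum Lemma 4.2 over $t=0,\dots,T$. Since $p_0$ is uniform and $p_{T+1}$ respects the cap,

$$
\sum_{t=0}^T\|g_t\|^2\le2\beta\big(F(\theta_0,p_0)-F(\theta_{T+1},p_{T+1})\big)
\le2\beta\Big(\frac1N\sum_{i=1}^N\ell_i(\theta_0)-F^\star\Big).
$$

Drop the term $t=0$ and divide by $T$. ∎

### B.5 Proof of Corollary 4.4

Theorem 4.3 gives $\sum_{t\ge1}\|g_t\|^2\le2\beta D$. The terms therefore tend to zero, and the smallest of the first $T$ is at most $2\beta D/T\le\epsilon$. ∎

To see that the rate does not extend to all later iterates, take $N=1$ and $\ell_1(\theta)=1+\cos\theta$, so that $\beta=1$ and $D\le2$. Start from $\theta_0=\delta\in(0,\pi/3)$. While $\theta_t<\pi/3$, the update $\theta_{t+1}=\theta_t+\sin\theta_t$ adds at least $\sin\delta$ and at most doubles the iterate. The first iterate to reach $\pi/3$ thus lies in $[\pi/3,2\pi/3)$ and has $|g_t|^2\ge3/4$. Its index is at least $\log_2(\pi/(3\delta))$, which is unbounded as $\delta\to0$.

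### B.6 Proof of Theorem 4.5

Inequality (B.2) holds for any step $v$, so it holds on every sample path with $v=-\alpha\nabla\ell_{i_t}(\theta_t)$. Here $\|v\|\le\alpha G$. Given $i_0,\dots,i_{t-1}$, the vector $g_t$ is fixed and the conditional mean of $v$ is $-\alpha g_t$. Taking expectations gives

$$
\alpha\,\mathbb E\|g_t\|^2\le\mathbb EF(\theta_t,p_t)-\mathbb EF(\theta_{t+1},p_{t+1})+\frac{\beta\alpha^2G^2}{2}.
$$

Summing over $t=1,\dots,T$ and using $0\le F\le B$, we obtain

$$
\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le\frac{B}{\alpha T}+\frac{\beta\alpha G^2}{2}=G\sqrt{\frac{2\beta B}{T}} .
$$

∎

### B.7 Proof of Theorem 4.6

Fix $t$ and write $p=p_t$, $q=p_{t+1}$ and $a_i=\ell_i(\theta_{t+1})$. Suppose that $q_i>p_i$ and $q_j<p_j$. Since $f_i$ and $f_j$ are non-decreasing,

$$
h_t(a_i)>c_t/c_{t+1}>h_t(a_j).
$$

As $h_t$ is non-increasing, $a_i<a_j$. If $q\ne p$, it follows that (B.1) holds with $\lambda=\max\{a_i:q_i>p_i\}$. If $q=p$, it holds trivially. This gives the first inequality in (B.2). The rest of Section B.3 is unchanged, and summing over $t=0,\dots,T$ proves the claim. ∎
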